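# A Reflection Proof of the Eigenvalue Count for Diagonally Scaled Problems with Layers of Equal Thickness

Claude

*Autonomous unpublished manuscript*

Fluid pressures in alternating layers of sand and shale satisfy a diffusion equation whose coefficient jumps between 1 and a small number $\epsilon$. For $2n+1$ straight layers of equal thickness on a square mesh, Vuik, Segal, and Meijerink proved that the diagonally scaled finite element matrix has precisely $n$ eigenvalues of size $O(\epsilon)$. A short proof is given under the same assumptions. Each shale layer is reflected onto the sand layer below it, after which one identity for quadratic forms removes the contrast from the problem. No perturbation theory is needed. For every $\epsilon>0$ the first $n$ eigenvalues are at most $\epsilon/k^2$, where $k$ is the number of elements across a layer. The others are bounded below by the smallest nonzero eigenvalue of the single-layer problems. This doubles the original lower bound and removes its error term.

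*Key Words:* porous media; layered coefficients; diagonal scaling; small eigenvalues; minimax principle; reflection; deflation.

## 1. INTRODUCTION

The permeabilities of neighboring rock layers may differ by seven orders of magnitude. A finite element computation of the fluid pressure then produces a badly conditioned matrix, for which the conjugate gradient method is slow. Vuik, Segal, and Meijerink [8] found that after preconditioning only a few very small eigenvalues remain, and that these can be removed by deflation. To apply this remedy one has to know how many there are.

Their answer concerns diagonal scaling and $2n+1$ straight layers of equal thickness, with permeabilities $1,\epsilon,1,\dots,\epsilon,1$. For sufficiently small $\epsilon$ they show [8, Theorem 3.1 and Eq. (11)] that the ordered eigenvalues of the scaled matrix satisfy

$$
0<\lambda_j=O(\epsilon)\quad (j\le n),\qquad c/2+O(\epsilon)\le\lambda_j<2\quad (j>n). \tag{1}
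$$

Here $c$, called $c2(h)$ in [8], depends only on the mesh of one layer. Their proof expands the entries of the scaled matrix in $\epsilon$, diagonalizes the limiting blocks, rebalances the coupling blocks by a second similarity transformation, and applies Gershgorin's theorem.

In this paper these steps are replaced by a reflection. The problem is described in Section 2. Section 3 contains the complete proof of (1), in a stronger form that holds for all $\epsilon>0$. The only result quoted is the minimax principle. The next two sections are supplements: the constant $c$ is computed in Section 4, and regions without mirror symmetry are considered in Section 5.

Several other approaches are known. Graham and Hagger [5] treat general coefficient regions by analyzing the matrix entries, and Aksoylu and Yeter [1] carry this analysis over to finite volumes. The perturbation that arises is of order $\sqrt\epsilon$, so by itself it bounds the small eigenvalues only by $O(\sqrt\epsilon)$ (see [1, Remark 1]). More general configurations are also studied in [9].

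Closest to the present proof are the minimax arguments. Xu and Zhu [10] (see also [7, Theorem 2.3]) impose a zero mean on every subdomain away from the Dirichlet boundary. This is very short, but here it takes $2n$ conditions, so it bounds $\lambda_{2n+1}$ instead of $\lambda_{n+1}$. Weighted Poincaré inequalities, as used by Galvis and Efendiev [4], need conditions only on the highly permeable regions. They also involve an estimate over the surrounding medium, and the direct form of this argument does not give the single-layer constant in (1) (see Section 5). The proof below uses $n$ conditions and only the inequality that defines $c$.

The ingredients are classical. The reflection is a weighted form of the splitting into even and odd parts, familiar from the method of images and from domain decomposition with symmetric subdomains (compare [2]). Estimating subdomains separately is Neumann bracketing [3]. The test vectors for the small eigenvalues are the projection vectors of [8, Section 5]. The contribution of this paper is to pair the layers and to impose one weighted condition on each pair.

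## 2. STATEMENT OF THE PROBLEM

We use the setting of [8, Section 3]. The equation $-\operatorname{div}(\sigma\nabla p)=0$ is posed on a rectangle made up of $2n+1$ horizontal layers, $n\ge1$. The pressure is given at the top, and there is no flux through the other sides. The sand layers ($\sigma=1$) are numbered $0,\dots,n$ downward. Shale layer $i$ ($\sigma=\epsilon>0$) separates sand layers $i-1$ and $i$. Thus $n$ counts the sand layers that are cut off from the surface, including the lowest one.

Every layer has $k$ rows of $r$ square bilinear elements, and the integrals are evaluated with the corners as quadrature points. The element matrix is then $\sigma S$, where $S$ has unit diagonal and

$$
u^{\mathrm T}Su=\tfrac12\sum_{PQ}(u_P-u_Q)^2, \tag{2}
$$

summed over the four edges $PQ$ of the element. Let $A$ be the assembled $m\times m$ matrix after elimination of the surface nodes, and let $D$ be its diagonal. A vector $x\in\mathbb R^m$ is regarded as a grid function that vanishes at the surface.

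Denote the eigenvalues of $D^{-1/2}AD^{-1/2}$ by $\lambda_1\le\dots\le\lambda_m$. The minimax principle [6, Theorem 4.2.6], applied to the vectors $D^{1/2}x$, gives two rules:

- **(M1)** If $x^{\mathrm T}Ax\le\mu\,x^{\mathrm T}Dx$ on a subspace of dimension $j$, then $\lambda_j\le\mu$.
- **(M2)** If $x^{\mathrm T}Ax\ge\mu\,x^{\mathrm T}Dx$ for all $x$ that satisfy $j<m$ given homogeneous linear conditions, then $\lambda_{j+1}\ge\mu$.

For a grid function $u$ on a single layer, boundary nodes included, put

$$
a(u)=\sum_{\text{elements}}\tfrac12\sum_{\text{edges }PQ}(u_P-u_Q)^2,\qquad
d(u)=\sum_{\text{elements}}\ \sum_{\text{corners }P}u_P^2 .
$$

These are the quadratic forms of the Neumann matrix of the layer and of its diagonal. We say that $u$ has *mean zero* if it is $d$-orthogonal to the constants. Let $c$ be the largest number such that

$$
a(u)\ge c\,d(u)\quad\text{whenever $u$ has mean zero or vanishes on the top row.} \tag{3}
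$$

The form $a$ vanishes only on constants, and neither of the two subspaces in (3) contains a nonzero constant. Hence $c>0$.

This is the constant $c2(h)$ of [8, Eq. (4)]. Indeed, in the notation used there, the minima of $a/d$ on the two subspaces are $\lambda_2^{\mathrm N}$ and $\lambda_1^{\mathrm{DT}}$. The third number $\lambda_1^{\mathrm D}$ is the minimum over functions that vanish on both the top and the bottom row, so it is at least $\lambda_1^{\mathrm{DT}}$.

## 3. ANALYSIS OF THE SCALED MATRIX

The idea is to view a shale layer and the sand layer below it as one unit, folded along their interface. The difference of the two pressures vanishes on the fold, so it satisfies a Dirichlet condition. Only their weighted average contains a free constant. Each unit should therefore contribute at most one small eigenvalue. We now make this precise.

Given $x$, let $y_i$ be its restriction to sand layer $i$. For $i\ge1$ let $z_i$ be its restriction to shale layer $i$, reflected in the interface with sand layer $i$. Then

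$$
y_0\ \text{ and }\ y_i-z_i\quad(1\le i\le n)\quad\text{vanish on the top row.} \tag{4}
$$

Reflection changes neither $a$ nor $d$. Since both $A$ and $D$ are assembled element by element,

$$
x^{\mathrm T}Ax=a(y_0)+\sum_{i=1}^n\bigl[a(y_i)+\epsilon a(z_i)\bigr],\qquad
x^{\mathrm T}Dx=d(y_0)+\sum_{i=1}^n\bigl[d(y_i)+\epsilon d(z_i)\bigr]. \tag{5}
$$

*At most $n$ eigenvalues are small.* Every quadratic form $q$ satisfies

$$
q(y)+\epsilon q(z)=\frac{q(y+\epsilon z)+\epsilon\,q(y-z)}{1+\epsilon},
$$

because the mixed terms on the right cancel. With $q=a-c\,d$, Eq. (5) gives

$$
x^{\mathrm T}(A-cD)x=q(y_0)+\sum_{i=1}^n\frac{q(y_i+\epsilon z_i)+\epsilon\,q(y_i-z_i)}{1+\epsilon}. \tag{6}
$$

Impose the $n$ linear conditions that $y_i+\epsilon z_i$ has mean zero for $1\le i\le n$. By (3) and (4), every term on the right of (6) is then nonnegative. So $\lambda_{n+1}\ge c$ by (M2).

*At least $n$ eigenvalues are small.* Let $x$ equal a constant $t_i$ on sand layer $i$, with $t_0=0$, and interpolate linearly in depth across the shale. These vectors form a space of dimension $n$. A layer has $rk$ elements, so

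$$
a(y_i)=0,\qquad a(z_i)=rk\Bigl(\frac{t_i-t_{i-1}}{k}\Bigr)^2,\qquad d(y_i)=4rk\,t_i^2 .
$$

From (5) and $(t_i-t_{i-1})^2\le2t_i^2+2t_{i-1}^2$ we obtain

$$
x^{\mathrm T}Ax\le\frac{\epsilon}{k^2}\sum_{i=1}^n4rk\,t_i^2\le\frac{\epsilon}{k^2}\,x^{\mathrm T}Dx .
$$

So $\lambda_n\le\epsilon/k^2$ by (M1).

*All eigenvalues lie in $(0,2)$.* By (2), $x^{\mathrm T}Ax$ is the sum of $\frac\sigma2(x_P-x_Q)^2$ over all elements and their edges, and $x^{\mathrm T}(2D-A)x$ is the corresponding sum of $\frac\sigma2(x_P+x_Q)^2$. If either sum is zero, then $|x|$ is constant on the grid, and hence equal to its surface value $0$. Thus $A$ and $2D-A$ are positive definite.

Together these three steps give the main result.

**THEOREM 3.1.** *For the $2n+1$ layers of equal thickness and the discretization of Section 2, and for every $\epsilon>0$, the eigenvalues of $D^{-1/2}AD^{-1/2}$ satisfy*

$$
0<\lambda_j\le\epsilon/k^2\quad(1\le j\le n),\qquad c\le\lambda_j<2\quad(n<j\le m).
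$$

*The constant $c>0$, defined by (3), is independent of $\epsilon$ and $n$. In particular (1) holds, and precisely $n$ eigenvalues are $O(\epsilon)$ as $\epsilon\to0$.*

## 4. THE SIZE OF THE GAP

The value of $c$ was not needed above, but it is easy to find. Number the nodes of a layer by $(s,t)$, with $0\le s\le r$, $0\le t\le k$, and $t=0$ at the top. The Neumann matrix, multiplied by the inverse of its diagonal, subtracts from each nodal value the average of its four neighbors. Missing neighbors are supplied by even reflection. A complete set of eigenvectors is therefore

$$
\cos\alpha s\,\cos\beta t,\qquad \alpha=i\pi/r\quad(0\le i\le r),\qquad\beta=j\pi/k\quad(0\le j\le k).
$$

If the top row is held at zero, the eigenvectors are $\cos\alpha s\,\sin\beta t$, with the same $\alpha$ and with $\beta=(j-\frac12)\pi/k$, $1\le j\le k$. In both cases the eigenvalue is $\sin^2(\alpha/2)+\sin^2(\beta/2)$. Taking the smallest nonzero value, and using $\sin\theta\ge2\theta/\pi$ on $[0,\pi/2]$, we find

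$$
c=\sin^2\frac{\pi}{2\max(r,2k)}\ \ge\ \frac1{\max(r,2k)^2}. \tag{7}
$$

Combining (7) with Theorem 3.1 gives the following bound.

**COROLLARY 4.1.** *Under the assumptions of Theorem 3.1,*

$$
\lambda_n/\lambda_{n+1}\le\epsilon\,\max\bigl(4,(r/k)^2\bigr).
$$

The ratio $r/k$ is the aspect ratio of a layer. The guaranteed separation therefore depends neither on the mesh size nor on the number of layers. For the element matrix (2) and the parameters of the seven-layer example in [8] ($n=3$, $r=10$, $k=5$, $\epsilon=10^{-7}$), we obtain $\lambda_3\le4\cdot10^{-9}$ and $\lambda_4\ge\sin^2(\pi/20)>0.024$.

*Remark 4.1.* No constant larger than $c$ bounds $\lambda_{n+1}$ from below for all $\epsilon$. To see this, take $u\ne0$ for which (3) is an equality. Place it on sand layer $0$ if it vanishes on the top row, and on sand layer $n$ otherwise, and extend it by zero. Together with the indicator vectors of sand layers $1,\dots,n$, it spans a space of dimension $n+1$ that does not depend on $\epsilon$. On this space $\sum d(y_i)$ is positive definite and $\sum a(y_i)\le c\sum d(y_i)$. Hence (5) and (M1) give $\lambda_{n+1}\le c+O(\epsilon)$.

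## 5. REGIONS WITHOUT MIRROR SYMMETRY

The reflection uses the equal thickness of the layers, which is also assumed in the theorem of [8]. For curved or unequal layers the count is known to remain valid (compare [5, 9]). For comparison we give a discrete form of the weighted Poincaré argument (compare [4]). No novelty is claimed for it.

Consider a fixed connected mesh with at least one Dirichlet node. Let the element matrices be $\sigma_eS_e$ with $\sigma_e\in\{1,\epsilon\}$. Assume that each $S_e$ is symmetric positive semidefinite, has a positive diagonal, and has the constants as its null space. Group the sand elements into components connected through common nodes. Call a component *floating* if it contains no Dirichlet node, and let $n$ be the number of floating components.

**THEOREM 5.1.** *There are constants $\gamma,C>0$, depending on the mesh and the configuration but not on $\epsilon\in(0,1]$, such that $\gamma\epsilon\le\lambda_j\le C\epsilon$ for $j\le n$ and $\lambda_j\ge\gamma$ for $j>n$.*

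*Proof.* Indicate the value of $\epsilon$ by a subscript. Then

$$
A_\epsilon=(1-\epsilon)A_0+\epsilon A_1,\qquad D_\epsilon=(1-\epsilon)D_0+\epsilon D_1, \tag{8}
$$

and $D_0\le D_\epsilon\le D_1$ as quadratic forms.

Require $x$ to vanish at one chosen node of each floating component. Then $x^{\mathrm T}A_0x=0$ forces $x$ to vanish at all sand nodes. Since $A_0$ and $D_0$ involve only these nodes, there is a $\gamma>0$ with $x^{\mathrm T}A_0x\ge\gamma\,x^{\mathrm T}D_0x$ for all such $x$. As $A_1$ is positive definite, we may decrease $\gamma$ until also $A_1\ge\gamma D_1$. Now (8) and (M2) give $\lambda_j\ge\gamma$ for $j>n$. Moreover $A_\epsilon\ge\epsilon A_1\ge\gamma\epsilon D_\epsilon$, so $\lambda_1\ge\gamma\epsilon$.

Next consider the $n$-dimensional space of vectors that are constant on each floating component and zero at all other nodes. On this space the form of $A_0$ vanishes and that of $D_0$ is positive definite. Hence, for some $C$,

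$$
x^{\mathrm T}A_\epsilon x=\epsilon\,x^{\mathrm T}A_1x\le C\epsilon\,x^{\mathrm T}D_0x\le C\epsilon\,x^{\mathrm T}D_\epsilon x,
$$

and (M1) completes the proof. ∎

This shows in particular that the $n$ small eigenvalues of Theorem 3.1 have exact order $\epsilon$. The argument does not yield (1), however. Its constant $\gamma$ is at most the smallest eigenvalue of the whole region at $\epsilon=1$. For the straight layers this equals $\sin^2\bigl(\pi/(4(2n+1)k)\bigr)$, which tends to zero as layers are added. The reflection avoids this global estimate.

## 6. CONCLUSIONS

For straight layers of equal thickness, the eigenvalue count of Vuik, Segal, and Meijerink follows from the identity (6) and the Rayleigh quotients of piecewise linear vectors. The entries of the scaled matrix are never computed, and $\epsilon$ need not be small. The bounds are explicit and independent of the number of layers, and the lower bound on $\lambda_{n+1}$ is the best one that is independent of the contrast. Like the original theorem, these results concern diagonal scaling. The incomplete Cholesky preconditioner has not been treated here.
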